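# Price Optimization over Long Horizons: Network Flows and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito and Fujimaki showed that optimal prices for substitute goods can be found by a minimum cut. When demand remembers earlier prices, their network needs a copy of every product for every day. This paper asks whether the cost must grow with the horizon $T$. We consider stationary additive demand and undiscounted profit, with $T$ written in binary. For substitute goods, the answer depends on the prices charged before planning starts. If these were list prices, one minimum-cost flow on a network of size independent of $T$ gives an optimal calendar. If a single product was discounted yesterday, deciding today's optimal price is PSPACE-complete, even for linear demand with two prices and one day of memory. For integer data, however, every history can be handled in time polynomial in the model size, the magnitude of the data and $\log T$. Without the substitute-goods property, the problem is PSPACE-complete for one product with small coefficients. As by-products, maximum flow over time without waiting is PSPACE-hard when one capacity changes once, and Motzkin's density problem for sets with missing differences is PSPACE-complete.

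## 1 Introduction

A discount affects sales on later days as well as on the day it is offered. Ito and Fujimaki [10] account for this in their retail experiment, where demand is regressed on twenty days of prices and each product–day pair is treated as a separate product. Under their substitute-goods property, the resulting problem is a minimum cut with about $MKT$ nodes, for $M$ products, $K$ candidate prices and $T$ days.

If the regression coefficients are the same every day, this network consists of $T$ copies of one layer. Can the repetition be exploited, so that the running time is polynomial in $\log T$? Table 1 gives our answers. Throughout, demand is additive and stationary, and no candidate price is below cost.

**Table 1.** Complexity with $T$ in binary. $U$ bounds the absolute values of integer data.

| Demand | Initial prices | Result |
|---|---|---|
| substitutes | list prices | one minimum-cost flow (Proposition 2) |
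| substitutes | arbitrary | polynomial in model size, $U$ and $\log T$ (Theorem 4) |
| linear substitutes | one product discounted | PSPACE-complete (Theorem 5) |
| linear, one product, small $U$, no substitute-goods property | list price | PSPACE-complete (Theorem 7) |

The first row is a classical theorem on flows over time, translated into pricing. The other three are our main contributions. Unless P = PSPACE, they show that the first algorithm cannot be extended to one past discount, that the dependence on $U$ in the second cannot be made polylogarithmic, and that both need an assumption such as the substitute-goods property.

## 2 Literature review

Monotone price paths are known in single-product models with reference prices [1, 14]. For general demand with finite memory, Cohen, Gupta, Kalas and Perakis [6] give a dynamic program that is linear in the horizon and exponential in the memory, and they prove NP-hardness. Our algorithms avoid both dependences for additive substitutes.

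Ford and Fulkerson [7] reduced maximum flow over time to one static minimum-cost flow, and Hoppe and Tardos [9] treated several terminals. Read backwards in time, the pricing network with list-price history is a Ford–Fulkerson network. Other histories create terminals that exist at isolated times, which these results do not cover. Bläsius, Feilhauer and Westenfelder [3] showed that one capacity change makes maximum flow over time weakly NP-hard. Corollary 6 gives PSPACE-hardness, in discrete time without waiting, with transit times 0 and 1.

Orlin showed that periodic versions of NP-complete problems, including satisfiability, are PSPACE-complete [11], and he studied the components of periodic graphs [12]. Theorem 5 concerns a periodic version of a polynomial problem, minimum cut. In Theorem 7 each period contains only one binary variable. Our reductions borrow three devices: cycles of prime length [15], exponentially scaled capacities that simulate monotone circuits [8], and sets with distinct sums, as used for circulant graphs in [5].

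## 3 Price optimization with memory

Product $i\in\{1,\dots,M\}$ has cost $c_i$ and candidate prices $P_{i1}<\dots<P_{iK}$, where $c_i\le P_{i1}$. We call $P_{iK}$ its *list price*. With memory $L\ge1$, its demand on day $d$ is

$$q_i^d=\alpha_i+\sum_{\tau=0}^{L}\sum_{j=1}^M f_{ij\tau}(p_j^{d-\tau}).\tag{1}$$

The functions $f_{ij\tau}$ are given as tables. Candidate prices for days $1-L,\dots,0$ are also given, and form the *history*. A *calendar* chooses candidate prices for days $1,\dots,T$. The objective is to maximize

$$\ell_T=\sum_{d=1}^T\sum_{i=1}^M(p_i^d-c_i)\,q_i^d .\tag{2}$$

Day-of-the-week effects can be included, for a whole number of weeks, by treating a week as one day with $7M$ products.

**Definition 1** (Substitute-goods property [10]). Model (1) has the *substitute-goods property* if $f_{ij\tau}$ is non-decreasing whenever $(j,\tau)\ne(i,0)$.

We use two decision problems. The *profit problem* asks whether $\max\ell_T$ reaches a given number. The *first-day problem* asks whether some optimal calendar sells a given product at list price on day 1. Both lie in PSPACE. Indeed, a calendar is a walk in the *state graph* whose nodes are the prices of $L$ consecutive days, and a best walk can be evaluated by enumerating its middle state and recursing on the two halves.

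## 4 Network flow algorithms for substitute goods

This section assumes the substitute-goods property.

### 4.1 Binary formulation

As in [10], let $V=\{(i,k):1\le i\le M,\ 1\le k<K\}$ and $n=|V|$. Put $x^d_{(i,k)}=1$ if $p_i^d>P_{ik}$, and $0$ otherwise. These variables satisfy the *ladder constraints* $x^d_{(i,k+1)}\le x^d_{(i,k)}$. Writing margins and cross effects as sums of increments expresses the profit of day $d$ as

$$\text{const}+\sum_u b_ux_u^d+\sum_{v,\tau}h_{v\tau}x_v^{d-\tau}+\sum_{u,v,\tau}a_{uv\tau}x_u^dx_v^{d-\tau}.\tag{3}$$

Each $a_{uv\tau}$ is a price increment times an increment of a cross effect. Each $h_{v\tau}$ is a sum of margins $P_{i1}-c_i$ times such increments. Hence $a,h\ge0$. The terms involving $f_{ii0}$ and $\alpha_i$ are absorbed in $b$ and the constant.

### 4.2 Starting from list prices

**Proposition 2.** *Suppose the substitute-goods property holds and the history consists of list prices. Then some optimal calendar never raises a price. Such a calendar can be computed by one minimum-cost flow with $n+1$ nodes and $O(n^2L)$ arcs.*

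The calendar is described by the last day $\theta_u$ on which $x_u=1$. These days maximize

$$\sum_u b_u\theta_u+\sum_{v,\tau}h_{v\tau}\min\{T,\theta_v+\tau\}+\sum_{u,v,\tau}a_{uv\tau}\min\{\theta_u,\theta_v+\tau\}\tag{4}$$

subject to $0\le\theta_u\le T$ and $\theta_{(i,k+1)}\le\theta_{(i,k)}$. With a strongly polynomial flow algorithm [13], the number of arithmetic operations does not depend on $T$.

### 4.3 Starting from an arbitrary history

Now let all prices, costs, intercepts and table entries be integers of absolute value at most $U$. In this subsection, "polynomial" means polynomial in $M,K,L,U$.

We form a *static network* on $V\cup\{s,t\}$ in which every arc has a capacity and a *shift*:

- For each $a_{uv\tau}>0$, there is an arc $u\to v$ of capacity $a_{uv\tau}$ and shift $-\tau$.
- Each ladder constraint gives an arc $(i,k+1)\to(i,k)$ of infinite capacity and shift $0$.
- Let $\beta_u=b_u+\sum_\tau h_{u\tau}+\sum_{v,\tau}a_{uv\tau}$. There is an arc $s\to u$ if $\beta_u>0$, or $u\to t$ if $\beta_u<0$, of capacity $|\beta_u|$ and shift $0$.

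Take an integral acyclic maximum flow $\varphi$ and form its residual network, giving reverse arcs the opposite shift. Discard arcs entering $s$ or leaving $t$.

Now *unroll* this network over $V\times\mathbb Z$, keeping single nodes $s$ and $t$. An arc $u\to v$ of shift $\lambda$ has a copy $(u,d)\to(v,d+\lambda)$ for every $d$. Call $(u,d)$ *on* if $x_u^d=1$. The node $s$ is on and $t$ is off. An arc is *cut* if it leads from on to off. Let $\rho_d(x)$ be the total capacity of the cut arcs whose latest day is $d$.

For a static arc of capacity $c$ and flow $\varphi$,

$$c\,x(1-y)=(c-\varphi)\,x(1-y)+\varphi\,y(1-x)+\varphi\,(x-y).$$

By this identity and flow conservation, the negative of (3) equals a constant, plus $\rho_d(x)$, plus a linear combination of differences $x_v^d-x_v^{d-\tau}$. These differences telescope. For $T>L$ we get

$$-\ell_T=\text{const}+\sum_{d=1}^T\rho_d(x)+\Lambda(x),\tag{5}$$

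where $\Lambda$ is linear in the variables of the last $L$ days and has polynomially bounded coefficients.

An optimal calendar need not become constant. Patterns inherited from the history can circulate at no cost, with an exponentially long joint period. The key fact is that nothing is gained by waiting for these patterns to align.

**Proposition 3.** *There is a polynomial $W$ such that, for every history and every $T$, some optimal calendar satisfies $\rho_d=0$ for all $W<d\le T-W$.*

The conditions $\rho_d=0$ are implications between binary variables. An assignment to the first and last days therefore extends to the middle exactly when no path of middle arcs leads from an on node to an off node. This gives Algorithm 1.

---
**Algorithm 1** Optimal calendar from an arbitrary history

1. If $T\le2W+2L$, solve the full minimum-cut problem and stop.
2. Compute $\varphi$ and the representation (5).
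3. Retain $s$, $t$ and the nodes of days $d\le W$ and $d>T-W-L$.
4. Replace the arcs whose latest day lies in $(W,T-W]$ by infinite arcs recording the reachability they create among retained nodes.
5. Minimize (5) on the retained nodes by a minimum cut, with the history fixed.
6. Declare a removed node on if it is reachable from a retained on node through the replaced arcs.

---

Step 4 takes $O(\log T)$ transitive closures. A segment of at least $L$ days meets the rest of the network only in $s$, $t$, the $L$ days before it and its own last $L$ days. Reachability among these nodes depends only on the segment's length, so it can be computed by repeated doubling. Retaining one more day implements Step 6 for that day. We conclude:

**Theorem 4.** *Under the substitute-goods property, with integer data bounded by $U$ and any history, the optimal profit can be computed in time polynomial in $M,K,L,U$ and $\log T$. So can the prices on any requested day of one fixed optimal calendar.*

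## 5 Hardness

### 5.1 One past discount

**Theorem 5.** *The first-day problem is PSPACE-complete, and computing the optimal profit is PSPACE-hard, even under all of the following restrictions:*

- *$K=2$ and $L=1$;*
- *demand is linear and has the substitute-goods property;*
- *all margins and demands are positive, and demand decreases in the product's own current price;*
- *exactly one product is below list price in the history.*

The coefficients are written in binary, as Theorem 4 leads one to expect. The reduction assigns one day to each truth assignment of a quantified Boolean formula. A small penalty for raising a price then evaluates a quantifier over an exponentially long block of days. The same network gives a result on flows.

**Corollary 6.** *Computing the value of a maximum flow over time, in discrete time without waiting at nodes and with capacities and horizon in binary, is PSPACE-hard. This holds even if all transit times are 0 or 1 and the only time dependence is a single change in the capacity of one arc.*

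### 5.2 One product without the substitute-goods property

For $D\subseteq\{1,\dots,L\}$, consider one product with cost $0$, candidate prices $\{1,2\}$ and the positive demand

$$q^d=4+4|D|-p^d-2\sum_{\tau\in D}p^{d-\tau}.\tag{6}$$

Here a discount raises later demand. Let $\mu(D)$ be the largest upper density of a set of integers no two of which differ by an element of $D$. Determining $\mu(D)$ is Motzkin's problem. For finite $D$, the maximum is attained by a periodic set [4].

**Theorem 7.** *The profit problem for model (6) with list-price history is PSPACE-complete. So is deciding whether $\mu(D)$ reaches a given rational, with $D$ written in unary. Moreover, for infinitely many $L$ there is a $D$ for which every periodic calendar of maximum average profit has period $2^{\Omega(L^{1/5})}$.*

## 6 Conclusion

For stationary substitutes, the horizon can be removed from the network when planning starts at list prices. For arbitrary histories and integer data, it can be removed at a cost polynomial in the magnitude of the data. Exact optimization becomes PSPACE-hard with large coefficients and one past discount, or with small coefficients and no substitute-goods property. We do not know whether, for substitutes with an arbitrary history, the total profit can be approximated within $\varepsilon$ times the largest coefficient of (3) in time polynomial in the input length and $1/\varepsilon$. Rounding the data does not achieve this, because the rounding error grows with $T$.

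# Appendix

### Proof of Proposition 2

For any calendar, put $\theta_u=\sum_{d=1}^Tx_u^d$. Then

$$\sum_{d=1}^T x_v^{d-\tau}\le\min\{T,\theta_v+\tau\},\qquad \sum_{d=1}^T x_u^dx_v^{d-\tau}\le\min\{\theta_u,\theta_v+\tau\}.$$

Sorting each product's prices in non-increasing order preserves $\theta$. Since the history consists of ones, it makes both bounds tight. As $a,h\ge0$, sorting does not decrease profit, and a sorted calendar has profit (4) plus a constant.

Introduce $\theta_0=0$ and write

$$\min\{\theta_u,\theta_v+\tau\}=\theta_u-(\theta_u-\theta_v-\tau)_+,\qquad \min\{T,\theta_v+\tau\}=T-(\theta_0-\theta_v-\tau+T)_+.$$

The problem now minimizes a linear function plus terms $c\,(\theta_u-\theta_v-\gamma)_+$ with $c\ge0$ and $\gamma$ integral. The constraints are such terms with $c=\infty$. This is the dual of a minimum-cost flow problem with one arc of capacity $c$ and cost $\gamma$ per term. Integral costs yield integral optimal potentials [2]. ∎

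### Proof of Proposition 3

We may assume that $T$ exceeds any fixed polynomial, since the claim is empty for $T\le 2W$. Fix an optimal calendar $x$. The constant calendar given by a static minimum cut has $\rho_d=0$ for $d>L$. By (5), $\sum_d\rho_d(x)\le B$ for a polynomial $B$. Residual capacities are at least 1, so $x$ cuts at most $B$ arcs.

**Step 1: strands.** Call $u\in V$, and its copies, *recurrent* if some closed residual walk through $u$ has non-zero total shift. Otherwise call them *transient*.

If a strong component contains a recurrent node, it contains a simple cycle of non-zero shift. From any $u$ in that component, walk to the cycle and back, with or without going around it. One of these two walks has non-zero shift. Thus the whole component is recurrent, and each of its nodes $u$ lies on a closed walk of at most $3n$ arcs with shift $\lambda_u$, where $0<|\lambda_u|\le3nL$.

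A *strand* is a weakly connected component of the unrolled graph on $C\times\mathbb Z$, where $C$ is a recurrent strong component. The time translations preserving a strand form a group $g\mathbb Z$, with $g$ dividing each $\lambda_u$, $u\in C$. The strand meets each row $\{u\}\times\mathbb Z$, $u\in C$, in one residue class modulo $g$. Hence there are at most $3n^2L$ strands. We count $s$ and $t$ as two more.

A path whose inner nodes are transient cannot contain two copies of the same transient node. It therefore spans at most $G=(n+1)L$ days. Call such a path a *link* if both its ends lie in strands; single arcs are included. A walk that starts and ends in one strong component stays inside it. Consequently, a link within one strand is a single arc, and links between different strands define an acyclic relation.

Call a set of strands *closed* if it contains $s$, omits $t$, and no link leaves it.

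**Step 2: calm intervals.** Consider only days more than $3nL$ away from both ends of the horizon. Let $u$ be recurrent. If $x_u^d>x_u^{d+\lambda_u}$, the copy of its closed walk starting at $(u,d)$ contains a cut arc. This happens for at most $3nB$ values of $d$. Along a residue class modulo $\lambda_u$, changes alternate in direction. So the opposite change occurs at most $3nB+|\lambda_u|$ times.

Call an interval *calm* if no cut arc has an end in it and each recurrent row $u$ has period $|\lambda_u|$ on it. Only polynomially many days obstruct calmness. Hence there are calm intervals $J_1$ and $J_2$, each of length $14n^2L^2$, within polynomial distance of days $1$ and $T$ respectively.

Extend the recurrent rows periodically from $J_1$ to all of $\mathbb Z$. A link from row $u$ to row $v$ can be translated into $J_1$ by a multiple of $\lambda_u\lambda_v$, where we put $\lambda_s=\lambda_t=1$. So no link leads from on to off in the extension.

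In particular, the densities of the rows are non-decreasing along the arcs of a recurrent component, and are therefore equal. Two periodic binary sequences that are ordered pointwise and have equal density coincide. Thus the extension is constant on each strand, and its on strands form a closed set $\mathcal A_1$. Define $\mathcal A_2$ from $J_2$ in the same way.

**Step 3: short transitions.** Consider a strand belonging to exactly one of $\mathcal A_1$ and $\mathcal A_2$. Restrict $x$ to this strand between the centers $d_1,d_2$ of $J_1,J_2$, and extend it constantly in both directions. The *cost* of this transition is the capacity it cuts inside the strand.

Sort each row, by a finite permutation, so that it changes value only once. For a static residual arc, the number of its on-to-off copies in the strand minus the number of its off-to-on copies is unchanged by sorting. After sorting, one of the two numbers is zero. Hence the cost does not increase.

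Let $\theta_u$ be the day of the last node of row $u$ before its change. An arc $u\to v$ of shift $\lambda$ now has $(\pm(\theta_u+\lambda-\theta_v))_+/g$ cut copies, where the sign depends on the direction of the transition. If two consecutive values among the $\theta_u$ differ by more than $g+L$, subtract $g$ from all values above that gap. This increases none of the counts. Repeating, we obtain a transition of no greater cost that lasts $O(n^2L)$ days. It can be translated by any multiple of $g$.

**Step 4: a new calendar.** Pass from $\mathcal A_1$ to $\mathcal A_2$ one strand at a time. First switch on $\mathcal A_2\setminus\mathcal A_1$ in reverse topological order. Then switch off $\mathcal A_1\setminus\mathcal A_2$ in topological order. Every intermediate set is closed.

Carry out these switches just after $J_1$, using the short transitions and leaving more than $G$ days between them. This takes $O(n^4L^2)$ days. Then hold the state $\mathcal A_2$ until $d_2$. This defines $x'$ on the recurrent nodes of $[d_1,d_2]$. Outside $[d_1,d_2]$, put $x'=x$. Call the nodes assigned so far, together with $s$ and $t$, *fixed*. Switch on a remaining node exactly when it is reachable from a fixed on node through remaining nodes.

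Suppose that $x'$ cuts an arc that has an end in $[d_1,d_2]$ and does not lie inside a strand. This arc ends a path from a fixed on node to a fixed off node whose inner nodes are remaining nodes. The path spans at most $G$ days. There are two cases.

- If an end of the path is transient, that end lies outside $[d_1,d_2]$. The path then lies in $J_1$ or $J_2$. There the fixed nodes agree with $x$, which cuts no arc, a contradiction.
- Otherwise the path is a link between different strands. At most one strand changes during its span, so the link leaves one of the intermediate closed sets, again a contradiction.

Thus, among arcs with an end in $[d_1,d_2]$, $x'$ cuts only those of the short transitions. Strands are disjoint, so by Step 3 their total capacity is at most what $x$ cuts there. In particular, no infinite ladder arc is cut, and $x'$ is a calendar. All other terms of (5) are unchanged, so $x'$ is optimal. It has $\rho_d=0$ from shortly after the last transition until $d_2$, which gives a polynomial $W$. ∎

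### Proof of Theorem 5

We reduce from the truth of a quantified Boolean formula $Q_my_m\cdots Q_1y_1\,\phi(y)$, which is PSPACE-complete [15]. Put $T=2^{m+1}+1$. The even day $2a+2$ represents the assignment given by the bits of $a$, with $y_1$ least significant. The odd day $2a+1$ is a *$j$-separator* if $2^j$ divides $a$. The days strictly between consecutive $j$-separators form a *$j$-block*. Days $1$ and $T$ are $j$-separators for every $j\le m$.

Identify each product with its binary variable. A *penalty* is a sum, over $d=1,\dots,T$, of a fixed list of terms of the forms

$$x_u^d,\qquad 1-x_u^d,\qquad x_u^d(1-x_v^{d-\tau})\quad(\tau\in\{0,1\},\ (v,\tau)\ne(u,0)).\tag{7}$$

These count ones, zeros, and violations of $x_u^d\le x_v^{d-\tau}$, respectively.

We construct polynomially many penalties $E_1,\dots,E_r$. Let $Z$ be $1$ plus $T$ times the total number of listed terms, and put $E=\sum_kZ^{r-k}E_k$. Minimizing $E$ minimizes $(E_1,\dots,E_r)$ lexicographically. Each stage below introduces products and appends penalties that determine those products uniquely. Later stages therefore cannot alter them.

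**Clock.** Introduce products $\sigma$, $\omega$ and $z_{\pi,k}$, where $\pi$ ranges over the first $m+2$ primes and $k\in\mathbb Z_\pi$. The history is $\sigma^0=0$, and $1$ for every other product in the construction. First penalize violations of

$$\omega^d\le\sigma^{d-1},\qquad z_{\pi,1}^d\le\omega^d,\qquad z_{\pi,k}^d\le z_{\pi,k-1}^{d-1}.$$

Then penalize zeros. The unique optimum is the greatest solution. In it, for $d\ge1$, we have $z^d_{\pi,k}=0$ exactly when $d\equiv k\pmod\pi$.

**Gates.** To obtain $w^d=u^d\wedge v^d$ from earlier products, penalize violations of $w\le u$ and $w\le v$, and then zeros of $w$. To obtain $u\vee v$, penalize violations of $u\le w$ and $v\le w$, and then ones of $w$.

The negation of $z_{\pi,k}$ is $\bigwedge_{k'\neq k}z_{\pi,k'}$. By De Morgan's laws, we can therefore simulate any Boolean circuit on the clock. The product of the primes exceeds $T$, so a circuit of polynomial size recovers $d$ by Chinese remaindering. This supplies products indicating even days, odd days, $j$-separators and their complements. It also supplies a product $w_0$ that equals $\phi$ on even days.

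**Quantifiers.** For $j=1,\dots,m$, use gates to build bounds $\mathrm{lo}\le\mathrm{up}$ as specified below, and introduce a product $w_j$ with three penalties. The first counts violations of $\mathrm{lo}\le w_j\le\mathrm{up}$. The second counts *rises* $w_j^d(1-w_j^{d-1})$. The third depends on $Q_j$.

- If $Q_j=\exists$, let $\mathrm{up}$ vanish exactly on $j$-separators. Let $\mathrm{lo}$ equal $w_{j-1}$ on even days and $0$ on odd days. The third penalty counts zeros. A block on which $\mathrm{lo}$ vanishes needs no rise, so $w_j=0$ throughout it. Any other block needs exactly one rise, and the third penalty makes $w_j=1$ throughout it.
- If $Q_j=\forall$, let $\mathrm{lo}$ equal $1$ exactly on $j$-separators. Let $\mathrm{up}$ equal $w_{j-1}$ on even days and $1$ on odd days. The third penalty counts ones. A block on which $\mathrm{up}=1$ needs no rise, so $w_j=1$ throughout it. Any other block, with its closing separator, needs exactly one rise, and the third penalty makes $w_j=0$ throughout it.

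By induction, on each even day $w_j$ is the value of $Q_jy_j\cdots Q_1y_1\,\phi$ at that day's remaining bits.

Finally, apply the $\forall$ construction to $w_m$ with day $T$ as the only separator, and call the result $o$. The history $o^0=1$ serves as the opening separator. Then $o^1=1$ exactly when the formula is true. The last penalty $E_r$ equals $T$ in that case and $1$ otherwise.

**Demand model.** By (7),

$$-E=\text{const}+\sum_{d,u}x_u^d\Big(b_u+\sum_{v,\tau}a_{uv\tau}x_v^{d-\tau}\Big)$$

with $a\ge0$ and $a_{uu0}=0$. Choose $A>\max_u|b_u|$ and $\eta=1/(4T\sum a_{uv\tau})$. Take costs $0$, prices $p_u^d=\eta+x_u^d$, and demands

$$q_u^d=A+\frac{A-b_u}{\eta}\,(1-x_u^d)+\sum_{v,\tau}a_{uv\tau}x_v^{d-\tau}.$$

This model meets all the restrictions and has polynomial encoding length. Since $x(1-x)=0$, its profit is a known constant, minus $E$, plus a term in $[0,1/4]$. As $E$ is integral, the unique optimal calendar is the one constructed above. The optimal profit also determines $\min E$, whose last digit in base $Z$ is $E_r$. Membership of the first-day problem in PSPACE was shown in Section 3. ∎

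### Proof of Corollary 6

Read the days backwards. The three kinds of terms in (7) are the cut functions of arcs $u\to t$ and $s\to u$ of transit time $0$, and of an arc $u\to v$ of transit time $\tau$. Terms referring to day $0$ vanish when the history is $1$. These correspond to arcs that would arrive after the horizon.

The only exception is $\omega^1(1-\sigma^0)=\omega^1$. It corresponds to an arc $\omega\to t$ whose capacity is zero until the final time step. Hence $E$ is the cut function of the time-expanded network, and the maximum flow value is $\min E$, which reveals the truth of the formula. ∎

### Proof of Theorem 7

**From profit to density.** For a periodic calendar, let $X$ be the set of days with price $2$. Expanding (6) gives the average profit

$$3+2|D|+\operatorname{dens}(X)-2\sum_{\tau\in D}\operatorname{dens}\big(X\cap(X+\tau)\big).$$

If $X$ has a difference in $D$, deleting the later day of every such pair strictly increases this value. The maximum cycle mean of the state graph is therefore $\gamma=3+2|D|+\mu(D)$.

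The state graph is strongly connected and has $2^L$ nodes. Thus $\gamma$ has denominator at most $2^L$. Decomposing a walk into cycles and a path shows that $|\max\ell_T-\gamma T|=O(L2^L)$. Comparing $\mu(D)$ with a rational therefore reduces to the profit problem, with a $T$ of polynomially many bits. It remains to prove that the density problem is PSPACE-hard.

**Periodic satisfiability.** Given a 3-CNF formula $\Phi(z,z')$, it is PSPACE-complete to decide whether some sequence $(z^k)_{k\in\mathbb Z}$ satisfies $\Phi(z^k,z^{k+1})$ for all $k$ [11]. If such a sequence exists, a periodic one exists. Let $\Phi$ have $\kappa\ge5$ clauses, and number its literal occurrences $1,\dots,N$.

The pair $(u,k)$ denotes occurrence $u$ in $\Phi(z^k,z^{k+1})$. Two distinct pairs *conflict* if they lie in the same copy of a clause or are complementary literals. Conflicting pairs $(u,k)$ and $(v,k')$ have $u\ne v$ and $|k-k'|\le1$. A conflict-free set has at most $\kappa$ pairs for each $k$. One with exactly $\kappa$ pairs for every $k$ exists if and only if $\Phi$ has a satisfying sequence.

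**Encoding.** Choose $S=\{s_1,\dots,s_N\}\subset\mathbb Z_{\ge0}$ so that distinct multisets of three indices have distinct sums. A greedy choice excludes $O(N^5)$ values at each step, so $R=3\max S+1=O(N^5)$. The triple sums remain distinct modulo $R$. In particular, so do the differences $s_u-s_v$ with $u\neq v$, and these are non-zero.

Put $L=3R$. Let $D$ consist of those $\delta\in\{1,\dots,L\}$ for which either

- $\delta\notin S-S$ modulo $R$, or
- $\delta=(Rk+s_u)-(Rk'+s_v)$ for some conflicting $(u,k)$ and $(v,k')$.

By uniqueness of differences, a subset of $S+R\mathbb Z$ has no difference in $D$ exactly when the corresponding set of pairs is conflict-free. Hence a satisfying sequence gives $\mu(D)\ge\kappa/R$.

**Frames.** A *frame* is a subset of $\mathbb Z_R$ of the form $c+S$ or $c-S$. We claim that every $Y\subseteq\mathbb Z_R$ with $|Y|\ge3$ and $Y-Y\subseteq S-S$ lies in exactly one frame.

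Fix $y_0\in Y$. Every other $y\in Y$ has a unique label $(a,b)$, with $a\ne b$, such that $y-y_0=s_a-s_b$. Take distinct $y,y'$ with labels $(a,b)$ and $(a',b')$, and write $y-y'=s_e-s_f$ with $e\ne f$. Then $\{a,b',f\}=\{b,a',e\}$ as multisets. Either $f=b$, which forces $a=a'$, or $f=a'$, which forces $b=b'$.

So any two labels agree in exactly one coordinate, and hence all labels agree in the same coordinate. Accordingly, $Y\subseteq y_0-s_b+S$ or $Y\subseteq y_0+s_a-S$. Any frame containing $Y$ arises from the shared coordinate in this way, which proves uniqueness.

**Converse.** Let $X$ be periodic, with no difference in $D$ and density at least $\kappa/R$. Divide $\mathbb Z$ into consecutive windows of length $R$. Call a window *rich* if it contains at least three points of $X$, and *poor* otherwise.

In any three consecutive windows, all differences lie in $S-S$ modulo $R$. By the claim, two rich windows with at most one window between them have the same frame, and that frame also contains the points between them. Group the rich windows into maximal clusters, separated by at least two poor windows. Each cluster lies in one frame.

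After a translation and possibly a reflection, the points of a cluster represent a conflict-free set. A cluster spanning $j$ windows meets at most $j+1$ values of $k$, so it has at most $\kappa(j+1)$ points. Together with the next two poor windows, it has at most $\kappa(j+1)+4<\kappa(j+2)$ points. Every other poor window has fewer than $\kappa$ points.

Since $X$ is periodic with density at least $\kappa/R$, it must therefore form one cluster, infinite in both directions. It then represents a periodic conflict-free set with exactly $\kappa$ pairs for every $k$. So $\Phi$ has a satisfying sequence, which proves hardness.

**Long periods.** Let $\Phi$ express the increment of an $m$-bit cyclic counter. It needs $O(m)$ clauses, so $L=O(m^5)$. By the preceding argument, every optimal periodic calendar represents a conflict-free set with $\kappa$ pairs for each $k$. If the calendar has period $\Pi$, it also has period $R\Pi$, so this set is invariant under $k\mapsto k+\Pi$. Making its literals true and all unassigned variables false gives a satisfying sequence of period $\Pi$. Hence $\Pi\ge2^m=2^{\Omega(L^{1/5})}$. ∎
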